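# A SHORT PROOF OF CONSISTENCY OF THE BAYES METHOD FOR THE INVERSE SCATTERING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bayesian recovery of a real refractive index in $\mathbb R^3$ from $N$ randomly sampled values of the scattering amplitude at one frequency, observed in Gaussian noise. For rescaled Gaussian priors of sufficient Sobolev regularity, and a true parameter in their reproducing kernel Hilbert space, Furuya, Kow and Wang proved that the posterior contracts at a logarithmic rate. We give a short proof of their theorem, with a better rate, from textbook facts only. It uses neither a general contraction theorem nor a quoted stability estimate. The argument rests on a single test, built from the spherical harmonic coefficients of the amplitude up to a degree of order $\ln N/\ln\ln N$. It also covers the posterior mean and wavelet sieve priors with deterministic truncation. A short proof of the logarithmic minimax lower bound is included.

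**Contents**

1. Introduction
2. The statistical inverse scattering problem
3. Proofs of the contraction theorems

Appendix A. Estimates for the scattering problem
Appendix B. Optimality of a logarithmic rate
References

## 1. Introduction

This paper concerns the large-sample behavior of the posterior distribution in inverse medium scattering. Let $D\subset\mathbb R^3$ be a bounded smooth domain, let $\kappa>0$, and let $n>0$ be a continuous refractive index equal to $1$ outside $D$. A plane wave $u^{\rm inc}_\theta(x)=e^{\mathbf i\kappa x\cdot\theta}$, $\theta\in\mathcal S^2$, generates a total field $u=u^{\rm inc}_\theta+u^{\rm sca}$ with

$$\Delta u+\kappa^2nu=0\ \text{ in }\mathbb R^3,\qquad \lim_{|x|\to\infty}|x|\big(\partial_{|x|}u^{\rm sca}-\mathbf i\kappa u^{\rm sca}\big)=0 .$$

The scattering amplitude $u_n^\infty$ is defined by

$$u^{\rm sca}(x)=\frac{e^{\mathbf i\kappa|x|}}{|x|}\,u_n^\infty(\theta',\theta)+o(|x|^{-1}),\qquad \theta'=x/|x| .$$

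It determines $n$, with logarithmic stability under a priori bounds [Ste90, HH01, IN13].

The measurements are modeled as follows. Let $\mu$ be the uniform probability measure on $\mathcal S^2\times\mathcal S^2$. One observes $(Y^{(N)},X^{(N)})=(Y_i,X_i)_{i=1}^N$, where

$$Y_i=u_n^\infty(X_i)+\sigma W_i,\qquad X_i\sim\mu,\qquad \operatorname{Re}W_i,\ \operatorname{Im}W_i\sim\mathcal N(0,1). \tag{1.1}$$

The variables $X_i,\operatorname{Re}W_i,\operatorname{Im}W_i$ are all independent, and $\sigma>0$ is fixed.

The main theorem of Furuya, Kow and Wang [FKW24, Theorem 2.4] states that, for suitable rescaled Gaussian priors with $C^t$ sample paths, the posterior contracts in $L^\infty$ at the rate $(\ln N)^{-\frac{2t-3}{2t+3}+\epsilon}$. Following the scheme of [MNP21], their proof combines two substantial results. One is the contraction theorem for the regression function in [GN20, Theorem 14]. It depends on Hellinger tests built from metric entropy, the Li–Linde small ball theorem, and Gaussian isoperimetry. The other is the stability theorem of [HH01], which passes from far-field to near-field data. Later work treats randomly truncated priors [FKW] and adaptation in general nonlinear problems [GS].

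We prove the theorem without either result. Three observations make this possible.

1. **Few coefficients matter.** If two amplitudes agree to within $L^{-3L}$ on spherical harmonics of degree below $L$, then the indices agree to within a negative power of $L$, given an a priori Sobolev bound. This follows by truncating one orthogonal series in the interior of a ball. No near-field data or boundary operators occur.
2. **One test is enough.** For $L\simeq\ln N/\ln\ln N$ it suffices to know these coefficients to accuracy $N^{-1/4}$. A sample mean achieves this, so no covering argument is needed.
3. **The prior is controlled by the variances of its Fourier coefficients.** Its tail bound follows from convexity, and its small ball bound from Hadamard's determinant inequality.

The sharp polynomial rate for the amplitude itself, an intermediate step in [FKW24], is neither used nor reproved.

Several ingredients are borrowed. The rescaling of the prior comes from [MNP21, GN20]. The separate treatment of the numerator and denominator in Bayes' formula follows [GGV00]. Tests based on projection estimators appear in [GN11, Ray13], and the closest statistical precedent is the use of low-rank projections for the Calderón problem in [AN19]. Laplace transforms are a classical route to Hilbert-norm small ball estimates; see [LS01].

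On the analytic side we use the complex geometrical optics solutions of [SU87], constructed as in [Häh96], and the frequency splitting of [Ale88]. Expansions of the amplitude in spherical harmonics occur in [Ste90, HH01]. The approximation of exponentially growing solutions by superpositions of scattering solutions is an idea found in [Ram92]. Stability exponents that grow with the smoothness are known from [IN13], and optimal ones for point-source data are obtained in [WL]. Thus the contribution here is the short route to the theorem, and the better rate is a by-product.

Section 2 states the results, and Section 3 contains the statistical argument. Appendix A proves the two scattering estimates that it uses. Appendix B proves the minimax lower bound and is not needed for the main theorem.

## 2. The statistical inverse scattering problem

### 2.1. Function spaces and notation

Positive constants $c,C$ may change from line to line and never depend on $N$ or $L$. We write $\simeq$ for two-sided bounds with such constants. Let $B_R$ be the open ball of radius $R$ about the origin, and put $B=B_1$ and $Q=(-\pi,\pi)^3$.

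Replacing $n(x),\kappa,Y_i,\sigma$ by $n(\lambda x),\lambda\kappa,Y_i/\lambda,\sigma/\lambda$ gives a problem of the same form. We therefore assume $\overline D\subset B$.

Let $C_0(D)$ be the Banach space of real continuous functions on $\mathbb R^3$ that vanish outside $D$. The functions $e_k(x)=(2\pi)^{-3/2}(\cos k\cdot x+\sin k\cdot x)$, $k\in\mathbb Z^3$, form a real orthonormal basis of $L^2(Q)$. We use the periodic Sobolev norms

$$\|f\|_\gamma^2=\sum_{k}\langle k\rangle^{2\gamma}|f_k|^2,\qquad f_k=\int_Qfe_k,\qquad\langle k\rangle=(1+|k|^2)^{1/2}.$$

For integers $\gamma\ge0$ and functions supported in $\overline B$, this norm is equivalent to that of $H^\gamma(\mathbb R^3)$. Given an integer $t\ge2$, put

$$\mathcal B_M=\{F\in C_0(D):\|F\|_t\le M\}.$$

By Sobolev embedding, $\mathcal B_M$ is compact in $C_0(D)$.

Let $S_1,S_2,\dots$ be a basis of real spherical harmonics, orthonormal for the uniform probability measure $d\theta$ on $\mathcal S^2$ and ordered by degree. Those of degree below $L$ are $S_1,\dots,S_{L^2}$. The functions $\phi_{\alpha\beta}(\theta',\theta)=S_\alpha(\theta)S_\beta(-\theta')$ form an orthonormal basis of $L^2(\mu)$. Define

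$$\phi_L=(\phi_{\alpha\beta})_{\alpha,\beta\le L^2},\qquad a_L(n)=\int u_n^\infty\,\phi_L\,d\mu\in\mathbb C^{L^4}.$$

The addition theorem gives $\sum_{\alpha\le L^2}S_\alpha^2\equiv L^2$. Hence the Euclidean norm of $\phi_L$ is $|\phi_L|\equiv L^2$.

### 2.2. The statistical model

Fix $M_0>1$ and a smooth link function $\Phi:\mathbb R\to(0,M_0)$ with $\Phi(0)=1$, $\Phi'>0$, and all derivatives bounded. We parametrize the index by $n=\Phi\circ F$, $F\in C_0(D)$, and write $\mathcal G(F)=u^\infty_{\Phi\circ F}$. Let $\mathbb P_F^N$ be the law of the data (1.1). The true parameter is $F_0$, and $n_0=\Phi\circ F_0$.

The map $(F,X)\mapsto\mathcal G(F)(X)$ is continuous (see Appendix A). The likelihood ratio is

$$\Lambda_F=\frac{d\mathbb P^N_F}{d\mathbb P^N_{F_0}}=\exp\Big(\frac1{2\sigma^2}\sum_{i=1}^N\big(|Y_i-\mathcal G(F_0)(X_i)|^2-|Y_i-\mathcal G(F)(X_i)|^2\big)\Big).$$

A prior $\Pi_N$ on $C_0(D)$ has the posterior

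$$\Pi_N(\mathcal A\,|\,Y^{(N)},X^{(N)})=\frac1{Z_N}\int_{\mathcal A}\Lambda_F\,d\Pi_N(F),\qquad Z_N=\int\Lambda_F\,d\Pi_N(F).$$

### 2.3. Convergence rates

#### 2.3.1. Rescaled Gaussian priors

**Assumption 2.1.** The numbers $t\ge2$ and $s>t+3/2$ are integers. The base prior $\Pi'$ is a centered Gaussian Borel measure on $C_0(D)$ whose reproducing kernel Hilbert space (RKHS) $\mathcal H$ embeds continuously into $H_0^s(D)$.

In [FKW24] the sample paths are also assumed to lie in $C^t$. We do not need this. Set

$$\delta_N=N^{-\frac{s+1}{2s+5}},\qquad m=N\delta_N^2=N^{\frac3{2s+5}},\qquad \eta_N=\Big(\frac{\ln\ln N}{\ln N}\Big)^{\frac{2t-3}6}.$$

The rescaled prior $\Pi_N$ is the law of

$$m^{-1/2}F'=N^{-3/(4s+10)}F',\qquad F'\sim\Pi'. \tag{2.1}$$

Let $\bar F_N$ be the posterior mean of $F$. It exists as a Bochner integral, since $\Lambda_F$ is bounded in $F$ for fixed data.

**Theorem 2.2.** *Let Assumption 2.1 hold and let $F_0\in\mathcal H$. For every $K>0$ there is $C>0$ such that, with $\mathbb P^N_{F_0}$-probability tending to one,*

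$$\Pi_N\big(F:\|\Phi\circ F-n_0\|_\infty>C\eta_N\,\big|\,Y^{(N)},X^{(N)}\big)\le e^{-KN\delta_N^2} \tag{2.2}$$

*and*

$$\|\bar F_N-F_0\|_\infty+\|\Phi\circ\bar F_N-n_0\|_\infty\le C\eta_N. \tag{2.3}$$

Since $2t+3>6$, we have $\eta_N=o\big((\ln N)^{-\frac{2t-3}{2t+3}}\big)$. Thus (2.2) gives the following statement, which contains [FKW24, Theorem 2.4].

**Corollary 2.3.** *Under the hypotheses of Theorem 2.2, for all $K>0$, $C>0$ and $\epsilon\ge0$,*

$$\Pi_N\Big(F:\|\Phi\circ F-n_0\|_\infty>C(\ln N)^{-\frac{2t-3}{2t+3}+\epsilon}\,\Big|\,Y^{(N)},X^{(N)}\Big)=O_{\mathbb P^N_{F_0}}\big(e^{-KN\delta_N^2}\big).$$

In the same way, (2.3) implies Theorem 2.5 and Corollary 2.6 of [FKW24].

The next result implies their Theorem 2.7. It shows that a logarithmic rate is unavoidable over Sobolev balls, although its exponent does not match that of $\eta_N$. Let

$$\hat{\mathcal F}^s_M=\{1+q:\ q\ge0,\ \operatorname{supp}q\subset\overline{B_{1/2}},\ \|q\|_{H^s(\mathbb R^3)}\le M\}.$$

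**Theorem 2.4.** *For every integer $s\ge2$ and every $M>0$ there is $c>0$ such that*

$$\inf_{\tilde n}\sup_{n\in\hat{\mathcal F}^s_M}\mathbb P_n^N\big(\|\tilde n-n\|_\infty>c(\ln N)^{-5s/3}\big)\to1\qquad\text{as }N\to\infty.$$

*Here $\mathbb P_n^N$ is the law of the data (1.1), and $\tilde n$ ranges over all estimators.*

#### 2.3.2. Gaussian sieve priors

We use the construction of [GN20, Section 2.2.2]. Let $\mathcal K\subset D$ be compact, and let $\chi\in C_c^\infty(D)$ equal $1$ on $\mathcal K$. Let $(\Psi_{\ell j})_{\ell\ge-1,\,j}$ be an orthonormal Daubechies wavelet basis of $L^2(\mathbb R^3)$ of regularity greater than $s$. Let $R_\ell$ be the set of $j$ for which $\operatorname{supp}\Psi_{\ell j}$ meets $\mathcal K$. In (2.1) take

$$F'=\chi\sum_{\ell\le J_N}\sum_{j\in R_\ell}2^{-\ell s}g_{\ell j}\Psi_{\ell j},\qquad g_{\ell j}\overset{\rm iid}\sim\mathcal N(0,1),\qquad 2^{J_N}\simeq N^{1/(2s+5)}. \tag{2.4}$$

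**Theorem 2.5.** *Let $t\ge2$ and $s>t+3/2$ be integers, and let $F_0\in H^s(\mathbb R^3)$ be real and supported in $\mathcal K$. Then the conclusions of Theorem 2.2 hold for the prior given by (2.1) and (2.4).*

## 3. Proofs of the contraction theorems

Until the proof of Theorem 2.5, the hypotheses of Theorem 2.2 are in force.

We use two basic facts about a centered Gaussian measure $\Gamma$ with RKHS $\mathcal H_\Gamma$ on a separable Banach space [GN21, Section 2.6]. First, the variance of a continuous linear functional is the square of its norm on $\mathcal H_\Gamma$. Second, the Cameron–Martin formula gives

$$\Gamma(h+\mathcal A)\ge e^{-\|h\|^2_{\mathcal H_\Gamma}/2}\,\Gamma(\mathcal A) \tag{3.1}$$

for $h\in\mathcal H_\Gamma$ and symmetric Borel sets $\mathcal A$ [GN21, Corollary 2.6.18].

Put $\|F\|_{(N)}^2=N\|F\|_{-1}^2+m\|F\|_t^2$.

**Lemma 3.1.** *There are $c_0,A>0$ such that, for all $N$,*

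$$\int e^{c_0m\|F\|_t^2}\,d\Pi_N\le\sqrt2,\qquad \Pi_N\big(\|F-F_0\|_{(N)}^2\le Am\big)\ge e^{-Am}.$$

*Proof.* Let $F\sim\Pi_N$. For $h\in\mathcal H$ we have $|h_k|\le C\langle k\rangle^{-s}\|h\|_{\mathcal H}$. Hence the jointly Gaussian, centered variables $\xi_k=\int_QFe_k$ satisfy

$$\mathbb E\,\xi_k^2\le Cm^{-1}\langle k\rangle^{-2s}. \tag{3.2}$$

We can therefore write $m\|F\|_t^2=\sum_kp_kg_k^2$, where $p_k=C\langle k\rangle^{2t-2s}$ and each $g_k$ is centered Gaussian with variance at most one. The sum $P=\sum_kp_k$ is finite because $s>t+3/2$. By convexity,

$$\mathbb E\,e^{m\|F\|_t^2/(4P)}\le\sum_k\frac{p_k}P\,\mathbb E\,e^{g_k^2/4}\le\sqrt2 .$$

This proves the first bound.

For a centered Gaussian vector $z$ with covariance matrix $\Sigma$, Hadamard's inequality gives

$$\mathbb E\,e^{-|z|^2/2}=\det(I+\Sigma)^{-1/2}\ge\prod_k(1+\Sigma_{kk})^{-1/2}.$$

Apply this to finitely many of the variables $z_k=(N\langle k\rangle^{-2}+m\langle k\rangle^{2t})^{1/2}\xi_k$, and pass to the limit by dominated convergence. Using (3.2) and $N/m=m^{(2s+2)/3}$, we get

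$$\begin{aligned}-2\ln\mathbb E\,e^{-\|F\|_{(N)}^2/2}&\le P+\sum_k\ln\Big(1+C\big(m^{1/3}/\langle k\rangle\big)^{2s+2}\Big)\\&\le P+\int_{\mathbb R^3}\ln\Big(1+C\big(2m^{1/3}/|y|\big)^{2s+2}\Big)\,dy\ \le\ 2A_1m\end{aligned}$$

for some constant $A_1\ge1$. Here we used $|y|\le2\langle k\rangle$ on the unit cube centered at $k$, and then substituted $y=m^{1/3}y'$. It follows that

$$\Pi_N\big(\|F\|_{(N)}^2\le4A_1m\big)\ge e^{-A_1m}-e^{-2A_1m}\ge e^{-2A_1m}. \tag{3.3}$$

The squared norm of $F_0$ in the RKHS of $\Pi_N$ is $m\|F_0\|^2_{\mathcal H}$. The second bound now follows from (3.1) and (3.3). ∎

Next we bound the denominator in Bayes' formula.

**Lemma 3.2.** *There is $A'>0$ such that $\mathbb P^N_{F_0}(Z_N\ge e^{-A'm})\to1$.*

*Proof.* Let $\nu$ be $\Pi_N$ conditioned on $\{\|F-F_0\|_{(N)}^2\le Am\}$. On this set, $\|F\|_t\le\|F_0\|_t+\sqrt A$ and $\|F-F_0\|_{-1}^2\le Am/N$. By Lemma A.1, the function $d_F=\mathcal G(F)-\mathcal G(F_0)$ satisfies $\|d_F\|_\infty^2\le Cm/N$ there.

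Under $\mathbb P^N_{F_0}$,

$$\ln\Lambda_F=\sum_i\Big(\frac1\sigma\operatorname{Re}\big(\overline{W_i}\,d_F(X_i)\big)-\frac{|d_F(X_i)|^2}{2\sigma^2}\Big).$$

Put $d=\int d_F\,d\nu$. Lemma 3.1 and Jensen's inequality give

$$\ln Z_N\ge-Am+\int\ln\Lambda_F\,d\nu\ge-Cm+\frac1\sigma\sum_i\operatorname{Re}\big(\overline{W_i}\,d(X_i)\big).$$

The last term has mean zero and variance at most $Cm$. By Chebyshev's inequality, it is below $-m$ with probability at most $C/m\to0$. ∎

We now define the test. For large $N$ let

$$L=\Big\lfloor\frac{\ln N}{12\ln\ln N}\Big\rfloor,\qquad \hat a=\frac1N\sum_{i=1}^NY_i\,\phi_L(X_i),\qquad\Omega_N=\Big\{|\hat a-a_L(n_0)|\le\tfrac12N^{-1/4}\Big\}.$$

**Lemma 3.3.** *We have $\mathbb P^N_{F_0}(\Omega_N)\to1$. Moreover, for each $M>0$ there is $c>0$ such that*

$$\mathbb P_F^N(\Omega_N)\le e^{-c\sqrt N/L^4}$$

*whenever $F\in\mathcal B_M$ and $n=\Phi\circ F$ satisfies $|a_L(n)-a_L(n_0)|>N^{-1/4}$.*

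*Proof.* Under $\mathbb P^N_F$ the mean of $\hat a$ is $a_L(n)$. Since $|\phi_L|=L^2$, we have $\mathbb E^N_{F_0}|\hat a-a_L(n_0)|^2\le CL^4/N$. Chebyshev's inequality gives the first claim.

For the second, regard $\mathbb C^{L^4}$ as a real Euclidean space. Let $T_i$ be the component of $Y_i\phi_L(X_i)-a_L(n)$ along the unit vector pointing from $a_L(n)$ to $a_L(n_0)$. On $\Omega_N$ we have $N^{-1}\sum_iT_i\ge\frac12N^{-1/4}$.

Under $\mathbb P_F^N$ the $T_i$ are independent, and each is a sum of two terms. The first is a centered function of $X_i$, bounded by $CL^2$ by Lemma A.1. The second is, given $X_i$, centered Gaussian with variance at most $\sigma^2L^4$. Hoeffding's lemma states that $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2R^2/2}$ for centered $\xi$ with $|\xi|\le R$. Hence $\mathbb E^N_Fe^{\lambda T_i}\le e^{CL^4\lambda^2}$, and

$$\mathbb P^N_F(\Omega_N)\le\inf_{\lambda>0}\exp\big(CNL^4\lambda^2-\tfrac12\lambda N^{3/4}\big)=e^{-c\sqrt N/L^4}.\qquad∎$$

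*Proof of Theorem 2.2.* Choose $M\ge\|F_0\|_t$ with $c_0M^2/2>K+A'$, and let

$$\mathcal E_N=\big\{F\in\mathcal B_M:\ |a_L(\Phi\circ F)-a_L(n_0)|\le N^{-1/4}\big\}.$$

For large $N$ we have $L\le\ln N$, so $3L\ln L\le\frac14\ln N$, that is, $N^{-1/4}\le L^{-3L}$. Theorem A.2 therefore gives

$$\|F-F_0\|_\infty\le C\eta_N\qquad\text{for all }F\in\mathcal E_N. \tag{3.4}$$

To control the complement, consider

$$I_N=\int_{\mathcal E_N^c}(1+\|F\|_t)\,\Lambda_F\,d\Pi_N(F).$$

Apply Fubini's theorem, and then use the first bound of Lemma 3.1 outside $\mathcal B_M$ and Lemma 3.3 inside it. This yields

$$\mathbb E^N_{F_0}\big[\mathbb 1_{\Omega_N}I_N\big]=\int_{\mathcal E_N^c}(1+\|F\|_t)\,\mathbb P_F^N(\Omega_N)\,d\Pi_N\le Ce^{-c_0M^2m/2}+(1+M)e^{-c\sqrt N/L^4}.$$

Since $s\ge4$, we have $m\le N^{3/13}=o(\sqrt N/L^4)$. The right side is thus $o(e^{-(K+A')m})$. By Markov's inequality and Lemmas 3.2 and 3.3, with probability tending to one,

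$$\int_{\mathcal E_N^c}(1+\|F\|_t)\,d\Pi_N(F\,|\,Y^{(N)},X^{(N)})=\frac{I_N}{Z_N}\le e^{-Km}. \tag{3.5}$$

As $\Phi$ is Lipschitz and $m=N\delta_N^2$, (3.4) and (3.5) prove (2.2). Since $\|F-F_0\|_\infty\le C(1+\|F\|_t)$, they also give $\|\bar F_N-F_0\|_\infty\le C\eta_N+Ce^{-Km}$, which proves (2.3). ∎

*Proof of Theorem 2.5.* The preceding argument used the prior only through Lemma 3.1, so it suffices to verify that lemma. For $\gamma\in\{-1,s\}$ we use the bound $\|\chi g\|_\gamma\le C\|g\|_{H^\gamma(\mathbb R^3)}$ and the wavelet characterization [Mey92]

$$\|g\|^2_{H^\gamma(\mathbb R^3)}\simeq\sum_{\ell,j}2^{2\ell\gamma}\Big|\int g\Psi_{\ell j}\Big|^2 .$$

The RKHS of (2.4) consists of the sums (2.4) with deterministic coefficients in place of $g_{\ell j}$. The norm is the least Euclidean norm of a representing coefficient vector. This space therefore embeds into $H_0^s(D)$ uniformly in $N$. So (3.2), (3.3) and the first bound of Lemma 3.1 hold as before.

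Let $F_{0,N}$ be $\chi$ times the wavelet projection of $F_0$ onto the levels $\ell\le J_N$. Its RKHS norm is bounded in $N$. Since $\chi F_0=F_0$, we also have $\|F_{0,N}-F_0\|_{-1}\le C2^{-J_N(s+1)}\le C\delta_N$. Thus $\|F_{0,N}-F_0\|_{(N)}^2\le Cm$. Shifting the ball in (3.3) by $F_{0,N}$, using (3.1) and the triangle inequality, gives the second bound. ∎

## Appendix A. Estimates for the scattering problem

Write $\langle f,g\rangle=\int_Bfg$, without conjugation, and let

$$\mathcal Rf(x)=\int_B\frac{e^{\mathbf i\kappa|x-y|}}{4\pi|x-y|}f(y)\,dy .$$

The operator $\mathcal R$ is symmetric for this pairing, and $(\Delta+\kappa^2)\mathcal Rf=-\mathbb 1_Bf$. Its kernel is locally square integrable and has a locally integrable gradient. So $\mathcal R$ is bounded from $L^2(B)$ to $L^\infty(B_3)$, and from $L^\infty(B)$ to $W^{1,\infty}(B)$.

From direct scattering theory we take the following facts about the Lippmann–Schwinger equation [CK19, Sections 8.2–8.4]. Let $n>0$ be continuous, with $V=\kappa^2(n-1)$ compactly supported in $B$. Then $U=(I-\mathcal RV)^{-1}$ exists as a bounded operator on $L^2(B)$, the total field in $B$ is $Uu^{\rm inc}_\theta$, and

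$$4\pi u_n^\infty(\theta',\theta)=\langle VUu_\theta^{\rm inc},u_{-\theta'}^{\rm inc}\rangle. \tag{A.1}$$

By continuity of inversion, $U$ and $u_n^\infty$ depend continuously on $n$ in the supremum norm. In particular, $\|U\|$ is bounded on compact sets of indices, such as $\{\Phi\circ F:F\in\mathcal B_M\}$.

Let $F,F_0\in\mathcal B_M$, with corresponding $n,V,U$ and $n_0,V_0,U_0$. Constants in this appendix depend only on $M,t,\kappa,\Phi,D$. Define

$$b(h,h_0)=\langle(V-V_0)Uh,U_0h_0\rangle,\qquad\text{so that}\quad |b(h,h_0)|\le C\|h\|_{L^2(B)}\|h_0\|_{L^2(B)}. \tag{A.2}$$

Put $v=Uh$ and $v_0=U_0h_0$. The symmetry of $\mathcal R$ gives

$$\langle Vv,h_0\rangle-\langle h,V_0v_0\rangle=\langle Vv,v_0-\mathcal RV_0v_0\rangle-\langle v-\mathcal RVv,V_0v_0\rangle=b(h,h_0).$$

The case $n=n_0$ shows that $V_0U_0$ is symmetric. Hence $b(h,h_0)=\langle(VU-V_0U_0)h,h_0\rangle$, and (A.1) yields

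$$4\pi(u_n^\infty-u_{n_0}^\infty)(\theta',\theta)=b(u^{\rm inc}_\theta,u^{\rm inc}_{-\theta'}). \tag{A.3}$$

Both the forward and the inverse estimate come from this identity.

**Lemma A.1.** *For $F,F_0\in\mathcal B_M$ we have $\|\mathcal G(F)\|_\infty\le C$ and $\|\mathcal G(F)-\mathcal G(F_0)\|_\infty\le C\|F-F_0\|_{-1}$.*

*Proof.* The first bound follows from (A.1). For the second, let $u=Uu_\theta^{\rm inc}$ and $u_0=U_0u^{\rm inc}_{-\theta'}$. The field $u=u^{\rm inc}_\theta+\mathcal RVu$ is uniformly bounded in $L^2(B)$, hence in $L^\infty(B)$, hence in $W^{1,\infty}(B)$. The same holds for $u_0$.

Write $n-n_0=(F-F_0)\psi$, where $\psi=\int_0^1\Phi'(F_0+\lambda(F-F_0))\,d\lambda$ is bounded in $H^1(B)$. Fix $\chi_0\in C_c^\infty(B)$ equal to $1$ on $\overline D$. The right side of (A.3) has modulus

$$\kappa^2|\langle F-F_0,\chi_0\psi uu_0\rangle|\le\kappa^2\|F-F_0\|_{-1}\|\chi_0\psi uu_0\|_1\le C\|F-F_0\|_{-1}.\qquad∎$$

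**Theorem A.2.** *Let $t\ge2$ be an integer and $M>0$. There are $C,L_0>0$ such that, for all integers $L\ge L_0$ and all $F,F_0\in\mathcal B_M$,*

$$|a_L(\Phi\circ F)-a_L(\Phi\circ F_0)|\le L^{-3L}\quad\Longrightarrow\quad\|F-F_0\|_\infty\le CL^{-(2t-3)/6}.$$

*Proof.* **Part I: the form $b$ is small on free solutions.** Let $S_\alpha$ have degree $\ell$, and let $j_\ell$ be the spherical Bessel function. We use two classical formulas [CK19, Section 2.4]. The first is the Funk–Hecke formula

$$w_\alpha(x):=\int_{\mathcal S^2}u^{\rm inc}_\theta(x)S_\alpha(\theta)\,d\theta=\mathbf i^\ell j_\ell(\kappa|x|)\,S_\alpha(x/|x|).$$

The second is $j_\ell(z)=\frac{z^\ell}{(2\ell+1)!!}(1+O(1/\ell))$ as $\ell\to\infty$, uniformly for bounded $z$. They show that the $w_\alpha$ are orthogonal on every ball $B_R$ and that

$$\|w_\alpha\|_{L^2(B_R)}\simeq\frac{(\kappa R)^\ell}{(2\ell+1)!!\,\sqrt{\ell+1}},\qquad R\in\{1,3\}. \tag{A.4}$$

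For the finitely many small $\ell$, (A.4) holds because both sides are positive. Integrating (A.3) against $\phi_{\alpha\beta}$ gives

$$b(w_\alpha,w_\beta)=4\pi\big(a_L(n)-a_L(n_0)\big)_{\alpha\beta},\qquad\alpha,\beta\le L^2. \tag{A.5}$$

Let $h$ solve $(\Delta+\kappa^2)h=0$ in $B_3$, with $\|h\|_{L^2(B_3)}=1$. Then $h$ is smooth. The function $R\mapsto\int h(R\theta)S_\alpha(\theta)\,d\theta$ solves the radial Helmholtz equation of degree $\ell$ and is bounded at $0$, so it is a multiple of $j_\ell(\kappa R)$. Thus $h=\sum_\alpha c_\alpha w_\alpha$ in $L^2(B_3)$.

Let $h^L=\sum_{\alpha\le L^2}c_\alpha w_\alpha$. Orthogonality and (A.4) give

$$\|h^L\|_{L^2(B)}\le1,\qquad\|h-h^L\|_{L^2(B)}\le C3^{-L},\qquad\Big(\sum_{\alpha\le L^2}|c_\alpha|^2\Big)^{1/2}\le(CL)^L .$$

If $h_0$ is another such solution, then (A.2), (A.5) and the hypothesis imply

$$|b(h,h_0)|\le C3^{-L}+|b(h^L,h_0^L)|\le C3^{-L}+4\pi(CL)^{2L}L^{-3L}.$$

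Consequently, for large $L$ and all solutions $h,h_0\in L^2(B_3)$ of the free equation,

$$|b(h,h_0)|\le e^{-L}\|h\|_{L^2(B_3)}\|h_0\|_{L^2(B_3)} .$$

Now let $v\in L^2(B_3)$ solve $(\Delta+\kappa^2n)v=0$ in $B_3$. Then $h=v-\mathcal RVv$ solves the free equation there, $\|h\|_{L^2(B_3)}\le C\|v\|_{L^2(B_3)}$, and $Uh=v$ in $B$. The same applies to a solution $v_0$ for $n_0$. With $f=n-n_0$, we conclude that

$$\Big|\int_Bfvv_0\Big|\le Ce^{-L}\|v\|_{L^2(B_3)}\|v_0\|_{L^2(B_3)}. \tag{A.6}$$

**Part II: exponentially growing solutions.** Let $\tau\ge2\kappa^2M_0$, and let $\zeta\in\mathbb C^3$ have orthogonal real and imaginary parts, both of length $\tau$. For this part only, choose orthonormal coordinates in which $\zeta=\tau(1,\mathbf i,0)$. The cube $Q$ in these coordinates still contains $B_3$.

The functions $e^{\mathbf ip\cdot x}$, $p\in\mathbb Z^3+(\frac12,0,0)$, form an orthogonal basis of $L^2(Q)$. The operator $\Delta+2\zeta\cdot\nabla$ multiplies them by $-|p|^2-2\tau p_2+2\mathbf i\tau p_1$, which has modulus at least $\tau$. It therefore has a right inverse $T$ on $L^2(Q)$, in the sense of distributions, with $\|T\|\le1/\tau$.

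Since $0<n<M_0$, a Neumann series solves $r=-\kappa^2T(n(1+r))$ with $\|r\|_{L^2(Q)}\le C/\tau$. Since $\zeta\cdot\zeta=0$, the function

$$v=e^{\zeta\cdot x}(1+r)$$

solves $(\Delta+\kappa^2n)v=0$ in $B_3$, and $\|v\|_{L^2(B_3)}\le Ce^{3\tau}$.

**Part III: the Fourier coefficients of $f$.** Take $\tau=L/7$. For $k\in\mathbb Z^3$ with $|k|\le2\tau$, choose orthonormal vectors $\omega_1,\omega_2$ perpendicular to $k$, and put

$$\zeta_\pm=\pm\tau\omega_1+\mathbf i\Big(\frac k2\pm\sqrt{\tau^2-|k|^2/4}\ \omega_2\Big).$$

Part II gives a solution $v$ for $(n,\zeta_+)$ and a solution $v_0$ for $(n_0,\zeta_-)$. Their product is $e^{\mathbf ik\cdot x}(1+r)(1+r_0)$, and $\|r+r_0+rr_0\|_{L^1(B)}\le C/L$. As $f$ is real, (A.6) gives

$$|f_k|\le\Big|\int_Bfe^{\mathbf ik\cdot x}\,dx\Big|\le C\big(e^{-L/7}+\|f\|_\infty/L\big).$$

For the high frequencies we use Moser's composition estimate $\|\Phi\circ F-1\|_{H^t}\le C(\|F\|_\infty)(1+\|F\|_{H^t})$ [Tay11, Chapter 13, Section 3]. It gives $\|f\|_t\le C$.

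Split the Fourier series of $f$ at $|k|=\rho$, where $1\le\rho\le2\tau$, and apply the Cauchy–Schwarz inequality to the tail. We obtain

$$\|f\|_\infty\le C_1\rho^3\big(e^{-L/7}+\|f\|_\infty/L\big)+C\rho^{3/2-t}.$$

Choose $\rho=(L/(2C_1))^{1/3}$, which is admissible for large $L$. The term $\frac12\|f\|_\infty$ is absorbed on the left, leaving

$$\|f\|_\infty\le Le^{-L/7}+CL^{-(2t-3)/6}\le CL^{-(2t-3)/6}.$$

Finally, $F$ and $F_0$ take values in a fixed compact interval, on which $\Phi'\ge c>0$. Hence $\|F-F_0\|_\infty\le C\|f\|_\infty$. ∎

## Appendix B. Optimality of a logarithmic rate

We use Mandache's counting argument [Man01], which was applied to scattering in [Isa13] and to statistical lower bounds in [AN19, FKW24]. To make the error probability tend to one, we extract $N$ nearly indistinguishable indices rather than two.

*Proof of Theorem 2.4.* Put $L=\lceil\ln N\rceil$ and $J=\lceil2(\ln N)^{5/3}\rceil$. Fix a nonnegative $\varphi\in C_c^\infty((0,1)^3)$ with maximum $1$. Consider the $2^{J^3}$ indices

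$$n(x)=1+c_1J^{-s}\sum_{j\in\{0,\dots,J-1\}^3}\omega_j\,\varphi(4Jx-j),\qquad\omega_j\in\{0,1\}.$$

For a small $c_1>0$ independent of $J$, they lie in $\hat{\mathcal F}_M^s$. Any two of them are at distance $c_1J^{-s}$ in $L^\infty$.

The class $\hat{\mathcal F}^s_M$ is compact in the supremum norm, so $\|VU\|$ is bounded on it. By (A.1),

$$\Big|\int u_n^\infty\phi_{\alpha\beta}\,d\mu\Big|=\frac1{4\pi}|\langle VUw_\alpha,w_\beta\rangle|\le C\|w_\alpha\|_{L^2(B)}\|w_\beta\|_{L^2(B)} .$$

The norms in (A.4) decay faster than any exponential in the degree. Thus $|a_L(n)|\le C$, and for large $N$ the remaining coefficients of $u_n^\infty$ have $\ell^2$ norm at most $e^{-L}\le1/N$.

A ball of radius $C$ in $\mathbb C^{L^4}$ can be covered by $(C'N)^{2L^4}=e^{(2+o(1))(\ln N)^5}$ sets of diameter $1/N$. On the other hand, $2^{J^3}\ge e^{5(\ln N)^5}$. For large $N$, one of these sets therefore contains $a_L(n_1),\dots,a_L(n_N)$ for $N$ distinct indices of our family.

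These indices satisfy $\|u^\infty_{n_j}-u^\infty_{n_1}\|_{L^2(\mu)}\le3/N$, so

$$\mathrm{KL}(\mathbb P^N_{n_j},\mathbb P^N_{n_1})=\frac N{2\sigma^2}\|u^\infty_{n_j}-u^\infty_{n_1}\|^2_{L^2(\mu)}\le\frac CN .$$

By Pinsker's inequality, the total variation distances are at most $CN^{-1/2}$.

For any estimator $\tilde n$, the $N$ events $\{\|\tilde n-n_j\|_\infty<c_1J^{-s}/2\}$ are disjoint. For some $j$, the $j$-th event has $\mathbb P^N_{n_1}$-probability at most $1/N$, and hence $\mathbb P^N_{n_j}$-probability at most $CN^{-1/2}$. Since $J^{-s}\simeq(\ln N)^{-5s/3}$, the theorem follows. ∎

## References

[AN19] K. Abraham and R. Nickl. On statistical Calderón problems. *Math. Stat. Learn.*, 2:165–216, 2019.

[Ale88] G. Alessandrini. Stable determination of conductivity by boundary measurements. *Appl. Anal.*, 27:153–172, 1988.

[CK19] D. Colton and R. Kress. *Inverse acoustic and electromagnetic scattering theory*. Springer, fourth edition, 2019.

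[FKW24] T. Furuya, P.-Z. Kow, and J.-N. Wang. Consistency of the Bayes method for the inverse scattering problem. *Inverse Problems*, 40, 2024. Theorem numbers refer to the version of November 4, 2023.

[FKW] T. Furuya, P.-Z. Kow, and J.-N. Wang. Consistency of the Bayes method for the inverse scattering problem with randomly truncated sieve priors. Preprint.

[GGV00] S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531, 2000.

[GN11] E. Giné and R. Nickl. Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.*, 39:2883–2911, 2011.

[GN21] E. Giné and R. Nickl. *Mathematical foundations of infinite-dimensional statistical models*. Cambridge University Press, 2021.

[GN20] M. Giordano and R. Nickl. Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. *Inverse Problems*, 36:085001, 2020.

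[GS] M. Giordano and B. Szabó. On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. Preprint, arXiv:2612.42746.

[Häh96] P. Hähner. A periodic Faddeev-type solution operator. *J. Differential Equations*, 128:300–308, 1996.

[HH01] P. Hähner and T. Hohage. New stability estimates for the inverse acoustic inhomogeneous medium problem and applications. *SIAM J. Math. Anal.*, 33:670–685, 2001.

[Isa13] M. I. Isaev. Exponential instability in the inverse scattering problem on the energy interval. *Funct. Anal. Appl.*, 47:187–194, 2013.

[IN13] M. I. Isaev and R. G. Novikov. New global stability estimates for monochromatic inverse acoustic scattering. *SIAM J. Math. Anal.*, 45:1495–1504, 2013.

[LS01] W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. In *Handbook of Statistics*, volume 19, pages 533–597. North-Holland, 2001.

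[Man01] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems*, 17:1435–1444, 2001.

[Mey92] Y. Meyer. *Wavelets and operators*. Cambridge University Press, 1992.

[MNP21] F. Monard, R. Nickl, and G. P. Paternain. Consistent inversion of noisy non-Abelian X-ray transforms. *Comm. Pure Appl. Math.*, 74:1045–1099, 2021.

[Ram92] A. G. Ramm. Stability estimates in inverse scattering. *Acta Appl. Math.*, 28:1–42, 1992.

[Ray13] K. Ray. Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.*, 7:2516–2549, 2013.

[Ste90] P. Stefanov. Stability of the inverse problem in potential scattering at fixed energy. *Ann. Inst. Fourier*, 40:867–884, 1990.

[SU87] J. Sylvester and G. Uhlmann. A global uniqueness theorem for an inverse boundary value problem. *Ann. of Math.*, 125:153–169, 1987.

[Tay11] M. E. Taylor. *Partial differential equations III: Nonlinear equations*. Springer, second edition, 2011.

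[WL] Y. Wang and D. Liao. Optimal logarithmic stability and finite measurements in phaseless inverse medium scattering. Preprint, arXiv:2612.50551.
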